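# Bounding Quantum Adversarial Robustness by Codebook Size and Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized encoding protects a quantum classifier with two resources: a secret choice among $K$ encoders, and $r$ redundant qubits. We bound the robustness that these resources can provide. The adversary applies a quantum channel without knowing the sample or the key. Its strength is the total mean-square disturbance of the single-qubit Pauli operators, which for Pauli noise is the expected number of errors. Consider $n$-qubit data with a maximally mixed average, a bounded number of labels, and isometric encoders with $K,r\le n$. We prove that an attack of strength $O(\sqrt{nK}+\sqrt{nr\ln(en/r)})$ brings the single-copy accuracy of every decoder within any fixed constant of guessing. Conversely, for classifiers that measure one qubit after a unitary, we construct codebooks that tolerate strength $\Omega(\sqrt{n(K+r)})$. The bounds match for unitary encoders and differ by at most a factor $O(\sqrt{\log n})$ in general. For Haar-random product data and a binary classifier with constant advantage, $\log_2n+O(1)$ key bits are necessary and sufficient to tolerate a small constant error rate without redundancy. The attack comes from a concentration theorem in which one weakly disturbing channel erases many arbitrary quantum states at once.

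## I. Introduction

Quantum classifiers, like classical ones, can be misled by small perturbations of their inputs [2]. Concentration of measure makes some of this vulnerability unavoidable, since a typical high-dimensional sample lies close to a decision boundary [3–5]. Guarantees are nevertheless available when the adversary is restricted, for example to local or product unitaries [6].

Gong, Yuan, Li and Deng [1] proposed to restrict what the adversary knows. The sender encodes each sample with a secret element of a codebook, either a unitary or an error-correcting encoder. They showed that an unprotected classifier of Haar-random product states can be fooled by altering $O(\sqrt n)$ qubits. They obtained protection against local errors from $O(\log\log n)$ levels of a hidden concatenated code, which takes polylogarithmically many physical qubits per data qubit. This leaves open how much secrecy and redundancy are needed, and whether a small codebook of well-chosen entangling encoders could do much better.

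In this paper, we answer these questions for attacks that are quantum channels, with strength measured by an averaged error count that we call disturbance. Take a balanced binary task whose data have a maximally mixed average, and suppose that a one-qubit measurement after a unitary solves it with constant advantage. For $K,r\le n$, we show that the largest disturbance $w^*$ under which some codebook retains half of this advantage satisfies
$$
c\sqrt{n(K+r)}\;\le\;w^*\;\le\;C\sqrt{n\big(K+r\ln(en/r)\big)}. \tag{1}
$$
Up to the logarithm, one more encoder is thus worth as much as one more qubit. For unitary encoders the answer is $\Theta(\sqrt{nK})$, whatever their depth. For Haar-random product data, we also show that $O(n)$ encoders made of cyclic shifts and Pauli gates tolerate a small constant error rate, with no error-correcting code.

The classical analogue of the upper bound follows quickly from Marton's transport inequality [7]. The adversary reads the transmitted string, evaluates all $K$ decoders, and transports the conditional distribution to the uniform one. A quantum adversary cannot copy this strategy, because reading disturbs the qubits and the decoders need not commute. The known quantum transport inequalities [8,9] bound distances between states. They do not supply a weakly disturbing channel, still less one that works for all keys. Logarithmic keys are familiar in adversarial coding from the work of Ahlswede [10], Langberg [11], and Leung and Smith [12], and Langberg also proved a logarithmic lower bound for classical codes. Those results concern codes with linear redundancy, whereas Eq. (1) covers the whole range down to $r=0$.

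Our proofs borrow three ideas. The first is transport along the heat flow, due to Otto and Villani [13]. The second is the lifting of Markov chains by auxiliary direction variables [14], which Li and Lu extended to quantum semigroups to accelerate mixing [15]. The third is the control of accumulated error by dissipation, as in the quantum union bound [16].

Section II defines the model. Section III presents the attack, Sec. IV the defenses, and Sec. V the remaining questions. Complete proofs are in the appendices.

## II. Basic Notions and the Adversarial Model

Alice holds an $n$-qubit sample $\psi$ with a label $y\in\{1,\dots,L\}$, where label $y$ has probability $q_y$. We call the data *uniform on average* if $\mathbb E|\psi\rangle\langle\psi|=I/2^n$. Examples are the Haar-random product states of Ref. [1], the Haar-random states of Ref. [3], and uniformly random basis states.

A *$(K,r)$-codebook* consists of at most $K$ isometries $E_k$ from $n$ qubits to $N=n+r$ qubits, with probabilities $p_k$. Alice draws the key $k$ independently of the sample and sends $E_k|\psi\rangle$. Eve knows the codebook and the task, but not $k$ or $\psi$, and she applies a channel $\Lambda$ to the $N$ qubits. Bob knows $k$ and guesses $y$ from one measurement. His probability of success is the *accuracy*.

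Let $\mathcal P$ be the set of the $3N$ single-qubit Pauli operators.

**Definition 1.** The *disturbance* of a channel $\Lambda$ with Kraus operators $A_i$, on a state $\rho$, is
$$
w_\rho(\Lambda)=\frac18\sum_{\sigma\in\mathcal P}\sum_i\operatorname{Tr}\big(\rho\,[\sigma,A_i]^\dagger[\sigma,A_i]\big)
=\frac14\sum_{\sigma\in\mathcal P}\Big(1-\operatorname{Re}\operatorname{Tr}\big[\rho\,\sigma\Lambda^\dagger(\sigma)\big]\Big). \tag{2}
$$
The disturbance $w$ of an attack is its value on the average transmitted state.

Up to normalization, this is Ozawa's mean-square disturbance [17] summed over $\mathcal P$. It is closely related to the channel-based transport costs of Refs. [18,19]. It is linear in both $\rho$ and $\Lambda$, and it counts corrupted qubits in the following senses.

1. For a random Pauli error, $w_\rho$ is the expected weight of the error.
2. A channel acting on $t$ qubits has $w_\rho\le3t/2$. This covers the local unitary attacks of Ref. [1] when they are chosen independently of the sample and the key.
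3. Suppose that $\psi$ is a product state and each output qubit is tested against its original state. The expected number of failed tests is at most $2w_\psi$. Indeed, let $\sigma'$ be the spin operator along the Bloch vector of a qubit. That qubit fails with probability $\frac14\sum_i\|[\sigma',A_i]\psi\|^2$, and the Cauchy–Schwarz inequality gives the claim.

Disturbance is an average, so a weakly disturbing channel may interact gently with every qubit. In this respect it differs from the strict Hamming distance of Ref. [1].

For binary classifiers we also track the change in the output. Let $P(\psi)$ be the probability that the original classifier outputs the first label. Let $P_{k,\Lambda}(\psi)$ be the same probability for Bob under key $k$ and attack $\Lambda$.

**Definition 2.** The *output deviation* is $\Delta(\Lambda)=\mathbb E_{\psi,k}\big[(P_{k,\Lambda}(\psi)-P(\psi))^2\big]$.

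The accuracy changes by at most $\sqrt\Delta$. Moreover, the probability that a sample has margin $|P(\psi)-\frac12|\ge\gamma$ and yet its more likely label changes is at most $\Delta/\gamma^2$.

From now on, $c$ and $C$ denote positive absolute constants, and $x\ln(a/x)$ is read as $0$ at $x=0$.

## III. Attacking Randomized Encodings by Simultaneous Erasure

Eve wins if she makes the average codeword of every class look the same under every key. Our first theorem shows that this is inexpensive. Write $D(\rho)=N\ln2-S(\rho)$ for the entropy deficit of an $N$-qubit state.

**Theorem 1.** *Let $\rho,\rho_1,\dots,\rho_M$ be arbitrary $N$-qubit states, let $D=D(\rho)$, and let $0<\epsilon\le1$. There is a channel $\Lambda$ such that $\Lambda(\rho)=I/2^N$,*
$$
\operatorname{Tr}\big|\Lambda(\rho_m)-I/2^N\big|\le\epsilon\quad\text{for every }m,
$$
*and*
$$
w_\rho(\Lambda)\le C\Big[\sqrt{NM}\,\ln^2(2/\epsilon)+\sqrt{ND\ln(eN/D)}\Big]. \tag{3}
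$$

*Proof.* We outline the argument, which is carried out in Appendices A–C. Eve applies single-qubit Pauli jumps at a low base rate, modulated by weak measurements. A higher base rate costs more jumps but allows weaker measurements, and balancing the two costs produces the square roots.

Appendix A proves that the disturbance of such a process accumulates linearly in time, even when the measurements do not commute. Appendix B uses this to carry $\rho$ to the maximally mixed state. Appendix C then constructs a process that fixes the maximally mixed state and erases the $M$ prescribed states, with one auxiliary direction bit for each. ∎

Ordinary depolarizing noise would need disturbance of order $N$ here. For example, the two states $(I\pm\mathrm{Maj})/2^N$, with $\mathrm{Maj}$ the majority observable, remain distinguishable until a constant fraction of the qubits has been randomized. Theorem 1 erases them to any fixed precision at cost $O(\sqrt N)$. It does the same after any change of basis, and for $M$ such pairs together at cost $O(\sqrt{NM})$.

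**Theorem 2.** *Consider data that are uniform on average and have $L$ labels. For every $(K,r)$-codebook with $r\le n$ and every $0<\epsilon\le1$, there is an attack with*
$$
w\le C\Big[\sqrt{nKL}\,\ln^2(2/\epsilon)+\sqrt{nr\ln(en/r)}\Big] \tag{4}
$$
*after which no measurement by Bob has accuracy above $\max_yq_y+\epsilon/2$.*

*Proof.* The average transmitted state is $\rho=\sum_kp_kE_kE_k^\dagger/2^n$. Concavity of the entropy gives $D(\rho)\le r\ln2$. Apply Theorem 1 to $\rho$ and to the average codewords $\rho_{k,y}$ for key $k$ and label $y$, of which there are at most $KL$. Since $N\le2n$ and $x\ln(eN/x)$ increases on $[0,N]$, Eq. (4) follows. If Bob measures $\{F_{k,y}\}_y$, his accuracy is at most
$$
\sum_{k,y}p_kq_y\big(2^{-N}\operatorname{Tr}F_{k,y}+\epsilon/2\big)\le\max_yq_y+\epsilon/2. \qquad∎
$$

The attack does not depend on Bob's measurement, so retraining the classifier cannot repair the damage. For other data, or for encoders that are general channels, Eq. (3) still applies with $M=KL$ and with $D$ the entropy deficit of the average transmitted state.

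## IV. Defending Classifiers with Small Codebooks

We next show that both resources in Eq. (4) can be exploited.

**Theorem 3.** *Consider data that are uniform on average, and a binary classifier that applies an $n$-qubit unitary and measures the first qubit. For all $1\le K\le n$ and $0\le r\le n$, there are a $(K,r)$-codebook and measurements for Bob such that every attack of disturbance $w$ satisfies*
$$
\Delta\le12\left(\frac{w}{\sqrt{n(K+r)}}\right)^{1/2}. \tag{5}
$$

*Proof.* Appendix D gives the details. To use the keys, we store the output bit as the majority of one of $K$ blocks. Eve must then disturb about $\sqrt{n/K}$ qubits in each of many blocks. To use the redundancy, we store the bit in the sign of a total magnetization of order $\sqrt{nr}$. The better of the two constructions gives Eq. (5). ∎

**Corollary 1.** *In the setting of Theorem 3, suppose that the two labels are equally likely and the classifier has accuracy $\frac12+\gamma$ with $\gamma>0$. Let $w^*$ be the supremum of the budgets against which some $(K,r)$-codebook, with suitable measurements, guarantees accuracy $\frac12+\frac\gamma2$. Then*
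$$
c\gamma^4\sqrt{n(K+r)}\le w^*\le C\Big[\sqrt{nK}\,\ln^2(4/\gamma)+\sqrt{nr\ln(en/r)}\Big].
$$

The lower bound follows by requiring $\sqrt\Delta\le\gamma/2$ in Theorem 3. The upper bound is Theorem 2 with $\epsilon=\gamma/2$. For constant $\gamma$, they agree up to a constant factor when $K\ge r\ln(en/r)$ or $r=\Omega(n)$.

The encoders of Theorem 3 contain the classifier, so their role is to establish the limit. For product data, a constant error rate can be tolerated with encoders that use only cyclic shifts and Pauli gates.

**Theorem 4.** *Consider Haar-random product data, any binary measurement $\{F,I-F\}$, and $\eta>0$. Draw $K$ independent encoders, each a uniformly random cyclic shift of the qubits followed by a uniformly random Pauli string, and use a uniform key. Bob decodes, depolarizes each qubit with probability $1-e^{-\eta}$, and performs the original measurement. With probability at least $1-2^{-n}$ over the codebook, every attack of disturbance $w$ satisfies*
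$$
\Delta\le\eta^2+\frac{12w}{\eta n}+\frac{12n}{K}. \tag{6}
$$

*Proof.* The deviation caused by Eve is bounded by a quadratic form in her Kraus operators. This form acts on a space of dimension $4^n$, so a matrix Chernoff bound controls all attacks with $O(n)$ sampled keys. The argument, an operator version of Ahlswede's elimination technique [10], is given in Appendix D. ∎

For $w\le\tau n$, the choices $\eta=\tau^{1/3}$ and $K=\lceil n\tau^{-2/3}\rceil$ give $\Delta\le25\tau^{2/3}$. For the product data of Ref. [1] and our figure of merit, the concatenated code can therefore be removed altogether.

The key is also as short as possible, up to an additive constant. By Theorem 2, retaining a constant advantage at a constant error rate forces $K+r=\Omega(n)$. Without redundancy, $\log_2n+O(1)$ key bits are thus necessary and sufficient for every binary classifier with constant advantage on these data, at a sufficiently small constant error rate.

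## V. Conclusions and Outlook

For the binary tasks of Corollary 1 with constant advantage, the best possible robustness of a randomized encoding is of order $\sqrt{n(K+r)}$, up to a factor $\sqrt{\ln(en/r)}$ on the redundancy term. Entangling encoders cannot exceed this limit, even though the adversary is unable to read the data.

Several questions remain. We do not know whether the logarithm is necessary. Our attack is not claimed to be computationally efficient, and its Kraus operators do not have strictly bounded weight. Either restriction on Eve could allow stronger defenses. Finally, Theorem 2 concerns one copy of each sample, and the corresponding trade-off for a receiver with many copies is open.

## References

[1] W. Gong, D. Yuan, W. Li, and D.-L. Deng, *Enhancing quantum adversarial robustness by randomized encodings*, arXiv:2212.02531.

[2] S. Lu, L.-M. Duan, and D.-L. Deng, Phys. Rev. Research **2**, 033212 (2020).

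[3] N. Liu and P. Wittek, arXiv:1905.04286.

[4] S. Mahloujifar, D. I. Diochnos, and M. Mahmoody, arXiv:1809.03063.

[5] H. Liao, I. Convy, W. J. Huggins, and K. B. Whaley, arXiv:2010.08544.

[6] N. Dowling et al., *Adversarial robustness guarantees for quantum classifiers*, arXiv:2405.10360.

[7] K. Marton, IEEE Trans. Inf. Theory **32**, 445 (1986).

[8] G. De Palma, M. Marvian, D. Trevisan, and S. Lloyd, arXiv:2009.04469.

[9] C. Rouzé and N. Datta, arXiv:1704.02400; G. De Palma and C. Rouzé, arXiv:2106.15819.

[10] R. Ahlswede, Z. Wahrsch. Verw. Gebiete **44**, 159 (1978).

[11] M. Langberg, *Private codes or succinct random codes that are (almost) perfect*, FOCS 2004.

[12] D. Leung and G. Smith, IEEE Trans. Inf. Theory **54**, 883 (2008).

[13] F. Otto and C. Villani, J. Funct. Anal. **173**, 361 (2000).

[14] F. Chen, L. Lovász, and I. Pak, STOC 1999; P. Diaconis, S. Holmes, and R. M. Neal, Ann. Appl. Probab. **10**, 726 (2000).

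[15] B. Li and J. Lu, *Speeding up quantum Markov processes through lifting*, arXiv:2505.12187.

[16] J. Gao, Phys. Rev. A **92**, 052331 (2015).

[17] M. Ozawa, Phys. Rev. A **67**, 042105 (2003).

[18] G. De Palma and D. Trevisan, arXiv:1911.00803.

[19] M. Hoogsteder-Riera, J. Calsamiglia, and A. Winter, arXiv:2504.04856.

[20] E. P. Wigner and M. M. Yanase, Proc. Natl. Acad. Sci. USA **49**, 910 (1963); E. H. Lieb, Adv. Math. **11**, 267 (1973).

[21] E. A. Carlen and E. H. Lieb, J. Math. Phys. **55**, 042201 (2014).

[22] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

## Appendix A: Disturbance of Controlled Pauli Jumps

In the appendices, $\operatorname{tr}$ is the normalized trace, $\langle X,Y\rangle=\operatorname{tr}(X^\dagger Y)$, and $\|X\|_p^p=\operatorname{tr}|X|^p$. States are rescaled so that $\operatorname{tr}\rho=1$. The maximally mixed state is then $I$, and $D(\rho)=\operatorname{tr}(\rho\ln\rho)$.

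Let $\mathcal N$ be the map that multiplies each Pauli string by its weight. Then
$$
\mathcal NX=\frac14\sum_{\sigma\in\mathcal P}(X-\sigma X\sigma),\qquad
\langle X,\mathcal NX\rangle=\frac18\sum_{\sigma\in\mathcal P}\|X-\sigma X\sigma\|_2^2. \tag{A1}
$$
The channel $e^{-p\mathcal N}$ depolarizes each qubit with probability $1-e^{-p}$, so its disturbance is at most $Np$ on any state. When auxiliary qubits are present, $\mathcal P$ and $\mathcal N$ refer only to the $N$ signal qubits.

The identity $[\sigma,BA]=[\sigma,B]A+B[\sigma,A]$, applied to Kraus operators, and the triangle inequality give
$$
\sqrt{w_\rho(\Lambda_2\circ\Lambda_1)}\le\sqrt{w_\rho(\Lambda_1)}+\sqrt{w_{\Lambda_1(\rho)}(\Lambda_2)}. \tag{A2}
$$
This bound is quadratic in the number of steps. For continuous processes we need a linear one.

Fix an invertible state $\rho$ and put $s=\sqrt\rho$. Let $G$ be the Hermitian solution of $Gs+sG=2\mathcal Ns$. For Hermitian $b$, define
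$$
J(\rho)=\langle s,\mathcal Ns\rangle=\operatorname{tr}(G\rho),\qquad
Q(b)=\langle b,\mathcal Nb\rangle-\operatorname{tr}(Gb^2).
$$
For $b\ge0$, let $c_b$ solve $sc_b+c_bs=b^2$. Define a real symmetric form on Hermitian operators by
$$
B_b(X,Y)=\operatorname{tr}(c_bXsY)+\operatorname{tr}(c_bYsX)-\operatorname{tr}(bXbY).
$$

**Lemma 1.** *For $b\ge0$, the form $B_b$ is positive semidefinite and $\sum_\sigma B_b(\sigma,\sigma)=4Q(b)$. For Hermitian $b$, we have $Q(b)\ge Q(|b|)\ge0$. Also $Q(s)=0$.*

*Proof.* For Hermitian $Y$, the function $f(\rho)=\operatorname{tr}(\sqrt\rho\,Y\sqrt\rho\,Y)$ is concave on positive semidefinite matrices [20]. It is also homogeneous of degree one, so $f(\rho+tb^2)\ge f(\rho)+tf(b^2)$ for $t\ge0$. The derivative of $\sqrt{\rho+tb^2}$ at $t=0$ is $c_b$. Hence $B_b(Y,Y)\ge0$.

Next, $2\operatorname{tr}(c_bs)=\operatorname{tr}b^2$ and $2\operatorname{tr}(c_b\mathcal Ns)=\operatorname{tr}(Gb^2)$. With $\sum_\sigma\sigma X\sigma=3NX-4\mathcal NX$, these give
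$$
\sum_\sigma B_b(\sigma,\sigma)=4\langle b,\mathcal Nb\rangle-8\operatorname{tr}(c_b\mathcal Ns)=4Q(b).
$$
If $b$ has positive and negative parts $b_\pm$, then
$$
\operatorname{tr}(|b|\sigma|b|\sigma)-\operatorname{tr}(b\sigma b\sigma)=4\operatorname{tr}(b_+\sigma b_-\sigma)\ge0,
$$
so $Q(b)\ge Q(|b|)$. Finally, $Q(s)=0$ follows from the two expressions for $J$. ∎

Consider finitely many Hermitian unitaries $U_u$. Each either belongs to $\mathcal P$, in which case we set $|u|=1$, or acts only on auxiliary qubits, in which case $|u|=0$. Write $X^u=U_uXU_u$.

**Lemma 2.** *Let $\rho_t$, $0\le t\le T$, be a continuously differentiable path of invertible states. Suppose that*
$$
\dot\rho_t=\sum_u\big(b_u^2-U_ub_u^2U_u\big) \tag{A3}
$$
*for continuous Hermitian operators $b_u(t)$. Let $Q_t$ be the form $Q$ at $\rho_t$. Then there is a channel with $\Lambda(\rho_0)=\rho_T$ and*
$$
w_{\rho_0}(\Lambda)\le2J(\rho_0)+4J(\rho_T)+4\int_0^T\Gamma_t\,dt,\qquad
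\Gamma_t=\sum_u\big(Q_t(b_u)+|u|\,\|b_u\|_2^2\big).
$$

*Proof.* By Lemma 1 we may replace each $b_u$ by $|b_u|$. Put $a_u=b_u^u$, $s=\sqrt{\rho_t}$, and
$$
\mathcal L_tX=\sum_u\Big(b_uU_us^{-1}Xs^{-1}U_ub_u-c_{a_u}s^{-1}X-Xs^{-1}c_{a_u}\Big). \tag{A4}
$$
This is a Lindblad generator, because $s^{-1}a_u^2s^{-1}=c_{a_u}s^{-1}+s^{-1}c_{a_u}$. It satisfies $\mathcal L_t\rho_t=\dot\rho_t$. Let $\Lambda$ be its propagator from $0$ to $T$.

Fix $\sigma\in\mathcal P$, and solve $\dot Y_t=-\mathcal L_t^\dagger Y_t$ with $Y_T=\sigma$. Then $Y_0=\Lambda^\dagger(\sigma)$ and $\|Y_t\|_\infty\le1$. We have
$$
\dot s=\sum_u(c_{b_u}-c_{a_u}),\qquad
s(\mathcal L_t^\dagger Y)s=\sum_u\big(a_uY^ua_u-c_{a_u}Ys-sYc_{a_u}\big).
$$
Introduce the inner product $(X,Y)_t=\operatorname{tr}(sXsY)$. Substituting these two formulas yields
$$
\frac d{dt}(\sigma,Y)_t=\sum_u\Big(B_{b_u}(\sigma,Y)+\operatorname{tr}\big[b_u(\sigma-\sigma^u)b_uY\big]\Big), \tag{A5}
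$$
$$
\frac d{dt}(Y,Y)_t=\sum_u\Big(B_{b_u}(Y,Y)+B_{a_u}(Y,Y)+\operatorname{tr}\big[b_u(Y-Y^u)b_u(Y-Y^u)\big]\Big). \tag{A6}
$$

Set $\delta_\sigma=1-(\sigma,Y_0)_0$. All terms in Eq. (A6) are nonnegative. Also $(\sigma,\sigma)_t\le1$ and $(Y_0,Y_0)_0\ge2(\sigma,Y_0)_0-(\sigma,\sigma)_0$. Therefore
$$
\int_0^T\sum_uB_{b_u}(Y,Y)\,dt\le(\sigma,\sigma)_T-(Y_0,Y_0)_0\le2\delta_\sigma.
$$
Define
$$
\iota_\sigma=1-(\sigma,\sigma)_T,\qquad
\beta_\sigma=\int_0^T\sum_uB_{b_u}(\sigma,\sigma)\,dt,\qquad
\phi_\sigma=2\int_0^T\sum_{u:\,\sigma^u=-\sigma}\|b_u\|_2^2\,dt.
$$
Integrating Eq. (A5) and applying Cauchy–Schwarz to the forms $B_{b_u}$ gives
$$
\delta_\sigma\le\iota_\sigma+\sqrt{2\delta_\sigma\beta_\sigma}+\phi_\sigma.
$$
Hence $\delta_\sigma\le2(\iota_\sigma+\beta_\sigma+\phi_\sigma)$. Each element of $\mathcal P$ anticommutes with exactly two others. Summing over $\sigma$ with Lemma 1 and Eq. (A1), we obtain
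$$
\sum_\sigma\delta_\sigma\le8J(\rho_T)+8\int_0^T\Gamma_t\,dt.
$$

Finally, take $s=\sqrt{\rho_0}$ and let $A_i$ be Kraus operators of $\Lambda$. Then
$$
[\sigma,A_i]s=(\sigma A_is-A_is\sigma)+A_i[s,\sigma],\qquad
\sum_i\|\sigma A_is-A_is\sigma\|_2^2=2\delta_\sigma.
$$
It follows that $w_{\rho_0}(\Lambda)\le\frac12\sum_\sigma\delta_\sigma+2J(\rho_0)$, which proves the lemma. ∎

## Appendix B: Transport to the Maximally Mixed State

Let $\rho_t=e^{-t\mathcal N}\rho$, which is invertible for $t>0$. Write $D_t=D(\rho_t)$, $J_t=J(\rho_t)$, $s=\sqrt{\rho_t}$, and $D=D_0$.

**Lemma 3.** *For $t>0$,*
$$
D_t\le e^{-t}D,\qquad-\dot D_t\ge2J_t,\qquad-4\dot J_t=\sum_\sigma Q_t(\sigma s\sigma)\ge0.
$$
*Consequently $J_t\le D/(2t)$.*

*Proof.* The state $\rho_t$ is the average of $\rho_A\otimes I$, where each qubit belongs to $A$ with probability $e^{-t}$. The chain rule and strong subadditivity give
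$$
D(\rho_A\otimes I)\le\sum_{j\in A}\big[\ln2-S(j\,|\,1,\dots,j-1)\big].
$$
Averaging over $A$ and using convexity proves the first claim.

For the second, we use the inequality $D(\rho'\|\rho)\ge\|\sqrt{\rho'}-\sqrt\rho\|_2^2$, valid for all states [21]. With Eq. (A1), it gives
$$
-\dot D_t=\frac14\sum_\sigma D(\sigma\rho_t\sigma\|\rho_t)\ge\frac14\sum_\sigma\|\sigma s\sigma-s\|_2^2=2J_t.
$$

For the third, $\dot J_t=2\operatorname{tr}(\dot s\,\mathcal Ns)=\operatorname{tr}(G\dot\rho_t)$. Since $\mathcal N$ commutes with Pauli conjugation, $Q_t(\sigma s\sigma)=\operatorname{tr}[G(\rho_t-\sigma\rho_t\sigma)]$. Summing over $\sigma$ proves the identity. Thus $J_t$ is nonincreasing, and $2tJ_t\le D$. ∎

**Proposition 1.** *There is a channel with $\Lambda(\rho)=I$ and $w_\rho(\Lambda)\le C\sqrt{ND\ln(eN/D)}$.*

*Proof.* Assume $D>0$, and put $p=\sqrt{D/N}<1$. First apply $e^{-p\mathcal N}$, at disturbance at most $\sqrt{ND}$. We then follow the path $\rho_t$ for $t\ge p$ by a cheaper process. For $0<\alpha\le\frac12$, take $U_\sigma=\sigma$ and
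$$
b_\sigma=\frac\alpha2(\sigma s\sigma+s)+\frac1{8\alpha}(\sigma s\sigma-s).
$$
The two summands are respectively even and odd under conjugation by $\sigma$. Hence $b_\sigma^2-\sigma b_\sigma^2\sigma=\frac14(\sigma\rho_t\sigma-\rho_t)$, and Eq. (A3) holds.

The summands are orthogonal, so $\sum_\sigma\|b_\sigma\|_2^2\le3N\alpha^2+J_t/(8\alpha^2)$. Since $Q_t$ is positive semidefinite and vanishes at $s$,
$$
Q_t(b_\sigma)=\Big(\frac\alpha2+\frac1{8\alpha}\Big)^2Q_t(\sigma s\sigma)\le\frac{Q_t(\sigma s\sigma)}{16\alpha^2}.
$$
Lemma 3 now gives
$$
\Gamma_t\le3N\alpha^2+\frac{J_t-\dot J_t}{4\alpha^2}.
$$

Let $g(t)=e^{t/2}-1$, $\ell=\ln(4/p)$, and $\lambda=p/(8\sqrt\ell)$. Choose $\alpha^2=\lambda/g(t)$, which is at most $\frac14$ for $t\ge p$. We have $\int_p^\infty dt/g=-2\ln(1-e^{-p/2})\le2\ell$. Integration by parts and Lemma 3 give
$$
\int_p^\infty g\,(J_t-\dot J_t)\,dt\le\int_0^\infty(g+\dot g)J_t\,dt\le\frac34\int_0^\infty e^{t/2}(-\dot D_t)\,dt\le\frac32D.
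$$
In the first step, the boundary term is bounded by $g(p)J_p\le\int_0^p\dot g\,J_t\,dt$. Thus
$$
\int_p^\infty\Gamma_t\,dt\le6N\lambda\ell+\frac{3D}{8\lambda}\le4\sqrt{ND\ell}.
$$

Also $J_T\le J_p\le\frac12\sqrt{ND}$ for $T\ge p$. Lemma 2 therefore carries $\rho_p$ to $\rho_T$ at disturbance at most $19\sqrt{ND\ell}$. The set of channels is compact, so a limit point as $T\to\infty$ carries $\rho_p$ to $I$ with the same bound. Equation (A2) and $\ell\le2\ln(eN/D)$ complete the proof. ∎

## Appendix C: Erasing Many States with One Unital Channel

**Lemma 4.** *Let $\chi\ge\frac12$, and let $\pi_1,\dots,\pi_M$ be states with $\|\pi_m-I\|_2^2\le\chi$. There is a unital channel such that $\|\Lambda(\pi_m)-I\|_2^2\le\chi/2$ for every $m$, and $w_I(\Lambda)\le C\sqrt{NM}\,\chi^{-1/4}$.*

*Proof.* First apply $e^{-p\mathcal N}$ with $p=\sqrt{M/N}\,\chi^{-1/4}$. This costs at most $\sqrt{NM}\,\chi^{-1/4}$. Write $\tilde\pi_m=e^{-p\mathcal N}\pi_m=I+H_m$, so that $\operatorname{tr}H_m=0$ and $\|H_m\|_2^2\le\chi$. By Jensen's inequality,
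$$
D(\pi_m)\le\ln\operatorname{tr}\pi_m^2\le\ln(1+\chi)\le\sqrt\chi.
$$
Lemma 3 then gives $J(\tilde\pi_m)\le\sqrt\chi/(2p)$.

*The process.* Add $M$ maximally mixed auxiliary qubits. Let $\xi_m$ and $U_m$ be the Pauli $Z$ and $X$ operators of the $m$th one. Put $\Phi=\sum_m\xi_m\mathcal N^{-1}H_m$, with the inverse taken on traceless operators. For the jumps $U_m$ and $U_\sigma=\sigma$, define
$$
b_m=\frac{I+\xi_m}2\sqrt{\tilde\pi_m}+\frac{I-\xi_m}2,\qquad
b_\sigma=\alpha I+\frac{\sigma\Phi\sigma-\Phi}{16\alpha},\qquad
\alpha^2=\frac14\sqrt{\frac{M\chi}N}.
$$
Then
$$
b_m^2-U_mb_m^2U_m=\xi_mH_m,\qquad
\sum_\sigma(b_\sigma^2-\sigma b_\sigma^2\sigma)=-\mathcal N\Phi=-\sum_m\xi_mH_m.
$$
These terms cancel, so the constant path $\rho_t=I$ satisfies Eq. (A3). Let $\mathcal L$ be the generator (A4) for this path, built from the operators $|b_u|$. It is independent of time and generates unital channels.

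*Its disturbance.* On this path $G=0$ and $J=0$. The $\xi_m$ are orthonormal, so
$$
\langle\Phi,\mathcal N\Phi\rangle\le\langle\Phi,\mathcal N^2\Phi\rangle=\sum_m\|H_m\|_2^2\le M\chi.
$$
Using Eq. (A1) and $Q(b_m)=J(\tilde\pi_m)/2$, we find
$$
\Gamma\le3N\alpha^2+\frac{M\chi}{16\alpha^2}+\frac{M\sqrt\chi}{4p}=\sqrt{NM\chi}+\frac{M\sqrt\chi}{4p}.
$$
Run the process for an exponentially distributed time with mean $T=18/\chi$. The resulting channel is $R=(\mathrm{id}-T\mathcal L)^{-1}$. Lemma 2 and linearity give
$$
w_I(R)\le4T\Gamma\le C\sqrt{NM}\,\chi^{-1/4}.
$$

*Its effect on $H_m$.* The operator $\xi_m$ commutes with every $b_u$, and with every $U_u$ except $U_m$. Using $\sum_ua_u^2=\sum_ub_u^2$, we obtain $\mathcal L\xi_m=-2\xi_mb_m^2$ and $\mathcal L^\dagger\xi_m=-2\xi_ma_m^2$. Therefore
$$
H_m=\tfrac12(\mathcal L+\mathcal L^\dagger)\xi_m-\mathcal L\xi_m. \tag{C1}
$$
Unital channels contract $\|\cdot\|_2$, so the form $\mathcal E(X,Y)=-\frac12\langle X,(\mathcal L+\mathcal L^\dagger)Y\rangle$ is positive semidefinite. Since $\operatorname{tr}b_m^2=1$, we have $\mathcal E(\xi_m,\xi_m)=\|\mathcal L\xi_m\|_1=2$.

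Take a Hermitian $W$ with $\|W\|_2=1$, and put $Y=R^\dagger W$. Then
$$
\mathcal E(Y,Y)=\frac{\langle Y,W-Y\rangle}T\le\frac1{4T}.
$$
Furthermore, $TR\mathcal L=R-\mathrm{id}$, and so
$$
\|TR\mathcal L\xi_m\|_2^2\le2-2\langle\xi_m,R\xi_m\rangle=-2T\langle\xi_m,R\mathcal L\xi_m\rangle\le2T\|\mathcal L\xi_m\|_1=4T.
$$
Equation (C1) and Cauchy–Schwarz now give
$$
|\langle RH_m,W\rangle|\le|\mathcal E(\xi_m,Y)|+\|R\mathcal L\xi_m\|_2\le\frac1{\sqrt{2T}}+\frac2{\sqrt T}\le\frac3{\sqrt T}.
$$
Hence $\|RH_m\|_2^2\le9/T=\chi/2$.

Discarding the auxiliary qubits does not increase this norm, and by Eq. (2) it leaves $w_I$ unchanged. Composing with the initial noise by Eq. (A2) proves the lemma. ∎

*Proof of Theorem 1.* Every state satisfies $\|\pi-I\|_2^2\le2^N$. Given any $M$ states, apply Lemma 4 successively with $\chi=2^N,2^{N-1},\dots,\frac12$, each time to their current images. At the end, every image is within $\frac12$ of $I$ in $\|\cdot\|_2$, and hence in $\|\cdot\|_1$. All the channels are unital, so Eq. (A2) bounds the disturbance by
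$$
C\sqrt{NM}\Big(\sum_{j\ge-1}2^{-j/8}\Big)^2=O(\sqrt{NM}).
$$

A nonzero traceless Hermitian operator can be written as $H=\frac12\|H\|_1(\pi^+-\pi^-)$ with states $\pi^\pm$. Applied to $2M$ such states, the preceding construction halves the trace norms of any $M$ traceless Hermitian operators. Repeating it $\lceil\log_2(2/\epsilon)\rceil$ times brings any $M$ states within $\epsilon$ of $I$. By Eq. (A2), this unital channel has $w_I\le C\sqrt{NM}\ln^2(2/\epsilon)$.

Let $\Lambda_1$ be the channel of Proposition 1 for $\rho$. Let $\Lambda_2$ be the unital channel just constructed for the states $\Lambda_1(\rho_m)$. Since $\Lambda_1(\rho)=I$, Eq. (A2) shows that $\Lambda_2\circ\Lambda_1$ satisfies Eq. (3). ∎

## Appendix D: Analysis of the Defenses

We use the identity $\Lambda^\dagger(F)-F=\sum_iA_i^\dagger[F,A_i]$. Since $\sum_iA_i^\dagger A_i=I$, it implies for Hermitian $F$ that
$$
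\big(\Lambda^\dagger(F)-F\big)^2\le\sum_i[F,A_i]^\dagger[F,A_i]. \tag{D1}
$$

*Proof of Theorem 3.* Each encoder applies the classifier's unitary and then an injection of computational basis states. Bob measures in that basis and evaluates a function $f_k$ that recovers the original first bit. Without an attack, this reproduces the classifier exactly.

For each key, the average transmitted state is diagonal. Draw a string $x$ from it, and let $x'$ be the outcome of measuring $\Lambda(|x\rangle\langle x|)$. Equation (D1) and the $Z$ terms of Eq. (2) give, respectively,
$$
\Delta\le\Pr[f_k(x')\ne f_k(x)],\qquad\mathbb E\,d_H(x,x')\le2w,
$$
where $d_H$ is the Hamming distance. We write bits as signs $\pm1$.

*Using the keys.* Let $m$ be the largest odd integer not exceeding $n/K$, so that $m\ge n/(3K)$. Choose $K$ disjoint blocks of $m$ data qubits, and use a uniform key. Encoder $k$ permutes the $n$-bit strings so that the original first bit becomes the majority of block $k$. The redundant qubits stay in a fixed basis state.

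The pair $(x,x')$ is independent of $k$. Hence the number $d_k$ of changes in block $k$ has mean at most $2w/K$. The sum $S_k$ of the block is odd and takes each value with probability at most $m^{-1/2}$. The majority changes only if $2d_k>|S_k|$. Therefore, for every $t>0$,
$$
\Delta\le\Pr[|S_k|\le t]+\Pr[2d_k>t]\le\frac{2t}{\sqrt m}+\frac{4w}{Kt}.
$$
Optimizing over $t$ gives $\Delta\le8(w/\sqrt{nK})^{1/2}$.

*Using the redundancy.* Suppose $r\ge4$. Partition the $N$ positions into $h=\lfloor r/4\rfloor\ge r/7$ blocks, each of size at least $N/(2h)$. A sum $S$ of $m$ uniform signs has $\mathbb ES^4\le3m^2$. The Paley–Zygmund inequality and symmetry give $\Pr[S\ge\sqrt m/2]\ge3/32>2^{-4}$.

This event holds in all blocks with probability at least $2^{-r}$. So at least $2^n$ strings have total sum at least $\sqrt{Nh/8}\ge\sqrt{nr/56}$. Map the basis states with first bit $+1$ injectively to such strings, and the remaining basis states to their negatives. Bob takes the sign of the sum. By Markov's inequality,
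$$
\Delta\le\min\{1,\,30w/\sqrt{nr}\}\le6(w/\sqrt{nr})^{1/2}.
$$

If $r\ge\max\{4,K\}$, use the second construction and $K+r\le2r$. Otherwise use the first and $K+r\le4K$. Both cases give Eq. (5). ∎

*Proof of Theorem 4.* Let $F_\eta=e^{-\eta\mathcal N}F$, so that Bob's effect is $F_k=E_kF_\eta E_k^\dagger$. Define $\mathcal A_kX=[F_k,[F_k,X]]$ on the $4^n$-dimensional space of operators. Since $0\le F_k\le I$, we have $0\le\mathcal A_k\le\mathrm{id}$.

The mean $\mathbb E\mathcal A_k$ commutes with all Pauli conjugations, so it is diagonal in the Pauli basis. Expand $F=\sum_V\hat F(V)V$ in Pauli strings. A random cyclic shift of $V$ overlaps a fixed string $W$ with probability at most $|V||W|/n$. Therefore
$$
\mathbb E\|[F_k,W]\|_2^2\le\frac{4|W|}n\sum_V|V|e^{-2\eta|V|}\hat F(V)^2\le\frac{|W|}{\eta n}.
$$
In other words, $\mathbb E\mathcal A_k\le\mathcal N/(\eta n)$.

We use the following form of the matrix Chernoff bound [22]. If $X_k$ are independent $d\times d$ matrices with $0\le X_k\le\kappa I$ and $\sum_k\mathbb EX_k\le\mu I$, then
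$$
\Pr\Big[\lambda_{\max}\Big(\sum_kX_k\Big)\ge t\Big]\le d\,(e\mu/t)^{t/\kappa}\qquad(t\ge\mu).
$$
Put $\mathcal B=\mathcal N/(\eta n)+(n/K)\,\mathrm{id}$ and $X_k=\mathcal B^{-1/2}\mathcal A_k\mathcal B^{-1/2}$. Take $\kappa=K/n$, $\mu=K$, and $t=6K$. Except with probability $4^n(e/6)^{6n}\le2^{-n}$, we obtain $\frac1K\sum_k\mathcal A_k\le6\mathcal B$.

The transmitted state is maximally mixed on average. Every attack therefore has $\sum_i\langle A_i,\mathcal NA_i\rangle=w$ and $\sum_i\|A_i\|_2^2=1$. By Eq. (D1),
$$
\mathbb E_{\psi,k}\big(P_{k,\Lambda}(\psi)-\langle\psi|F_\eta|\psi\rangle\big)^2\le\frac1K\sum_{k,i}\langle A_i,\mathcal A_kA_i\rangle\le\frac{6w}{\eta n}+\frac{6n}K.
$$
For Haar-random product states, Bob's own noise contributes
$$
\mathbb E_\psi\langle\psi|F-F_\eta|\psi\rangle^2=\sum_V3^{-|V|}\big(1-e^{-\eta|V|}\big)^2\hat F(V)^2\le\frac49\eta^2,
$$
because $j^23^{-j}\le4/9$ for all integers $j\ge0$. Combining the two estimates with $(a+b)^2\le2a^2+2b^2$ proves Eq. (6). ∎
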